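# Attainable joint tails of spatial processes with a finite dependence range

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which tail orders are possible for a stationary, or isotropic, spatial process that is exactly independent beyond a given distance. Tail orders are measured on a logarithmic scale, for all finite sets of sites, in both tails, and with thresholds that may vary between sites. We show that they are restricted only by normalization, homogeneity, monotonicity, invariance, weak regularity, and additivity over distant groups of sites. Upper and lower tail-dependence functions, each either trivial or that of a stochastically continuous max-stable process, can be imposed at the same time, provided that tail-dependent sites have tail order one. The range is then preserved if the tail orders are subadditive, and is otherwise multiplied by at most eight. We also characterize the tail orders of processes obtained from independent noise through compactly supported kernels. On the line, these processes attain all tail orders that are possible with the same range. In dimension two or more, there is an isotropic finite-range process whose tail orders no such kernel process reproduces, even up to a constant factor.

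## 1 Introduction

Risk estimates for floods, heat waves and storms depend on how fast joint exceedance probabilities decay as thresholds and distances grow. Over a large region, one expects tail dependence between nearby sites, weaker dependence further away, and independence between remote sites (Huser et al., 2024). Before designing a model with these features, it is useful to know which combinations of them can occur at all.

Let $U(s)$, $s\in\mathbb R^d$, be a stationary process with uniform margins, and put $p_u(h)=\Pr\{U(0)>1-u,\ U(h)>1-u\}$. The usual summaries of the upper tail are
$$\lambda_U(h)=\lim_{u\downarrow0}\frac{p_u(h)}{u},\qquad \kappa_U(h)=\lim_{u\downarrow0}\frac{\log p_u(h)}{\log u},$$
and $\lambda_L,\kappa_L$ are their lower-tail analogues. If $p_u(h)=\ell(u)u^{\kappa}$ with $\ell$ slowly varying, then $\kappa_U(h)=\kappa$ is the classical tail order (Ledford and Tawn, 1996; Hua and Joe, 2011). We use the logarithmic definition throughout.

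Many models let these quantities change with distance. Examples are max-mixtures (Wadsworth and Tawn, 2012), Lévy indicator convolutions (Opitz, 2017), Cauchy convolutions (Krupskii and Huser, 2022) and local scale mixtures (Shi et al., 2024). Krupskii and Huser (2023) proposed the max-convolution
$$Z(s)=\frac1{|\mathcal A(s)|}\sup_{x\in\mathcal A(s)}W(\mathrm dx),\tag{1}$$
where $W$ is Fréchet noise and $\mathcal A(s)$ is a disk with a bounded random radius. In this model the kernel determines both $\lambda_U$ and $\kappa_L$, and $\lambda_L$ vanishes. Its authors leave dependence in both tails for future work, and suggest combining max- and min-convolutions.

Much less is known about what is attainable in principle. Fiebig et al. (2017) characterize the possible functions $\lambda_U$. For a fixed number of variables, Hummel (2009) constructs copulas with prescribed tail exponents, and Milek (2026) studies the compatibility of upper, lower and mixed tail-dependence coefficients. We know of no characterization of the tail orders of a stationary process, with or without independence at long distances.

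Here we give such a characterization, for all finite sets of sites at once. Theorem 1 treats processes that are independent beyond a distance $r$. Theorem 2 treats the subclass generated by compactly supported kernels, and shows that a combination of max- and min-convolutions attains all of its tail orders. By Theorem 3, the two classes have the same tail orders on the line but not in the plane. Theorem 4 adds prescribed tail-dependence functions in both tails, assumed trivial or stochastically continuous; the range may grow unless the tail orders are subadditive. In particular, Corollary 1 shows that $\kappa_U$ and $\kappa_L$ obey no condition like positive definiteness.

Finitely dependent processes that are not local functions of independent noise are known to exist, already on the line (Burton et al., 1993; Holroyd and Liggett, 2016). On a finite graph, Pelekis et al. (2015) separate the two notions using the inequality of Finner (1992). Theorem 3 shows that tail orders detect the difference precisely when $d\ge2$, and then for kernels of every size.

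Section 2 deals with finite-range processes, Section 3 with kernel processes, and Section 4 with tail dependence. An approximation lemma is proved in the Appendix.

## 2 Finite-range processes

### 2.1 Model definition

Let $G$ be either the group of translations or the group of all isometries of $\mathbb R^d$. All results hold for both choices. By a *process* we mean a jointly measurable real random field $Z$ with $G$-invariant finite-dimensional distributions and a continuous marginal cdf $F_Z$. Put $U(s)=F_Z\{Z(s)\}$. Being measurable and stationary, $U$ is continuous in probability (Crum, 1956).

Fix $r>0$. Two finite sets are *separated* if their distance is at least $r$. A finite set is *connected* if it cannot be split into two nonempty separated parts. A process is *$r$-dependent* if its restrictions to separated sets are independent. We write $B(x,\rho)$ for an open ball, and $|\cdot|$ for norm, volume or cardinality.

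A *configuration* is a finitely supported function $a:\mathbb R^d\to\mathbb R$. Its *sites* $s_1,\dots,s_m$ are the points of its support, and its *heights* are $a_i=a(s_i)$. Let $a_L=a1_L$ and $\|a\|=\max_i|a_i|$. For a function $z$, write $z\succeq a$ if $z(s_i)/a_i\ge1$ for all $i$. Define the event
$$E_u(a)=\{U(s_i)>1-u^{a_i}\text{ if }a_i>0,\quad U(s_i)<u^{|a_i|}\text{ if }a_i<0\}.$$
The process has *tail order function* $\kappa$ if, for every $a$,
$$\kappa(a)=\lim_{u\downarrow0}\frac{\log\Pr\{E_u(a)\}}{\log u}\in[0,\infty].$$
For positive heights this is the exponent of Wadsworth and Tawn (2013). In particular, $\kappa_U(h)=\kappa(1_{\{0,h\}})$ and $\kappa_L(h)=\kappa(-1_{\{0,h\}})$.

### 2.2 Tail properties

We call a $[0,\infty]$-valued function on configurations *admissible* if it has the following two properties.

- **(K1)** $\kappa(0)=0$, $\kappa(\pm1_{\{s\}})=1$, $\kappa(ca)=c\kappa(a)$ for $c>0$, and $\kappa(a)\ge\kappa(b)$ whenever $a\succeq b$.
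- **(K2)** $\kappa$ is $G$-invariant. For each $m$, it is a pointwise limit of continuous functions of the $m$ distinct sites and their nonzero heights.

The regularity in (K2) is weak; for example, every semicontinuous function has it. We also consider the condition

- **(A$_r$)** $\kappa(a+b)=\kappa(a)+\kappa(b)$ whenever $a$ and $b$ have separated supports.

**Proposition 1.** *Every tail order function is admissible. That of an $r$-dependent process satisfies* (A$_r$).

**Proof:** Homogeneity follows from $E_u(ca)=E_{u^c}(a)$. The rest of (K1), invariance and (A$_r$) are immediate. Since $U$ is continuous in probability and has uniform margins, $\Pr\{E_u(a)\}$ is continuous in the sites and heights. So $\kappa$ is the limit of the continuous functions $\min[n,\log\Pr\{E_{1/n}(a)\}/\log(1/n)]$. $\Box$

We prepare the converse with two lemmas. The notation $p(t)=e^{-t\kappa+o(t)}$ means that $-t^{-1}\log p(t)\to\kappa$ as $t\to\infty$, including when $\kappa=\infty$. Constants denoted by $C$ may depend on the configuration but not on $t$.

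**Lemma 1.** *Let $\kappa$ be admissible, and let $Z$ be a process with $\Pr\{\pm Z(s)\ge t\}=e^{-t+o(t)}$. Then $Z$ has tail order function $\kappa$ if and only if*
$$\Pr(Z\succeq ta)=e^{-t\kappa(a)+o(t)}\quad\text{for every }a.\tag{2}$$

**Proof:** For $0<\eta<1$ and large $t$, the marginal assumption gives
$$\{Z\succeq(1+\eta)ta\}\subset E_{e^{-t}}(a)\subset\{Z\succeq(1-\eta)ta\}.$$
Take logarithms, let $t\to\infty$, and then let $\eta\downarrow0$. $\Box$

It is therefore enough to construct a measurable, invariant, integer-valued field $V$ satisfying (2). Indeed, let $Y$ be an independent process of the form (1), with balls of fixed radius $\min(r/2,1)$, transformed to uniform margins. Then $Z=V+Y$ has continuous margins and still satisfies (2). The one-site case of (2) is the marginal assumption of Lemma 1.

The second lemma replaces $\kappa$ by a finite cost that tolerates small displacements of the sites. Let $\tau(b)$ be the smallest absolute height of $b$. Given $a\ne0$ and a constant $C$, let $\mathcal N_t(a)$ consist of the integer-valued configurations $b$, with sites $x_1,\dots,x_m$ and heights $n_1,\dots,n_m$, such that
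$$n_i/a_i\ge t,\qquad |x_i-s_i|\le C/\tau(b),\qquad i=1,\dots,m.$$
Call $b\in\mathcal N_t(a)$ *tight* if $|n_i|=\lceil t|a_i|\rceil$ for all $i$.

**Lemma 2.** *For every admissible $\kappa$ there is a finite, nonnegative, $G$-invariant Borel function $f$ on nonzero configurations such that, for all $a\neq0$ and $C$:*

*(i) if $\kappa'<\kappa(a)$, then $f\ge t\kappa'$ on $\mathcal N_t(a)$ for all large $t$;*

*(ii) if $\kappa(a)<\infty$, then $f\le t\kappa(a)+o(t)$ uniformly on the tight elements of $\mathcal N_t(a)$.*

The proof is in the Appendix.

**Theorem 1.** *A function $\kappa$ is the tail order function of an $r$-dependent process if and only if it is admissible and satisfies* (A$_r$).

We prescribe all correlation functions of a marked point process and then show that it exists. This approach follows Shearer (1985) and Scott and Sokal (2005), and in the continuum Kuna et al. (2007) and Hofer-Temmel (2017). Here interactions of every order are needed.

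We use Theorem 1 of Ueltschi (2004), a version of the Kotecký–Preiss criterion. Let $\nu$ be a finite signed measure on a space with a symmetric measurable incompatibility relation. Suppose that a function $v\ge0$ satisfies $\int e^v\,\mathrm d|\nu|<\infty$ and
$$\int_{M'\text{ incompatible with }M}e^{v(M')}\,|\nu|(\mathrm dM')\le v(M)\quad\text{for all }M.\tag{3}$$
Then the partition function $\sum_{k\ge0}\nu^k\{\text{pairwise compatible }k\text{-tuples}\}/k!$ is the exponential of an absolutely convergent real series. In particular, it is positive.

**Proof:** Necessity is Proposition 1. We prove sufficiency in four steps.

*Step 1: correlation functions.* A marked point is a pair $p=(x,n)$ with $x\in\mathbb R^d$ and $n\in\mathbb Z\setminus\{0\}$. It carries the ball $B(x,\delta_n)$, where $\delta_n=r/(4|n|)$. Call $(x,n)$ and $(x',n')$ *adjacent* if
$$|x-x'|<r-\delta_n-\delta_{n'}.$$
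Points whose balls overlap are adjacent. For sets of marked points, connectedness refers to adjacency. Fix $\varepsilon\in(0,1]$ and use the reference measure $\sigma(\mathrm dx\times\{n\})=\varepsilon\,\mathrm dx/(4n^2)$, which has mass at most $\varepsilon$ per unit volume.

A finite set $\xi$ of marked points with disjoint balls is an integer-valued configuration. Put
$$c(\xi)=\max\sum_jf(\xi_j),$$
where the maximum is over families of nonempty, connected, mutually nonadjacent subsets $\xi_j$ of $\xi$. This cost increases with $\xi$ and is additive over components. Define
$$\eta_m=(2e)^{-m}\exp\{-|B(0,mr)|\},\qquad\gamma_0=1,\qquad\gamma_m=\eta_m\gamma_{m-1}^{\,m},$$
and
$$\varrho(\xi)=e^{-c(\xi)}\prod_{J\text{ component of }\xi}\gamma_{|J|}.$$
Set $\varrho(\xi)=0$ if two balls overlap. Then $0\le\varrho\le1$, $\varrho(\emptyset)=1$, and $\varrho$ is multiplicative over nonadjacent sets. Moreover,
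$$\varrho(\xi')\le\eta_m\varrho(\xi)\quad\text{if }\xi'\text{ is connected, }|\xi'|=m\text{ and }\xi\subsetneq\xi'.\tag{4}$$
This holds because $c$ is increasing and $\xi$ has at most $m$ components, each contributing a factor of at least $\gamma_{m-1}$.

*Step 2: positivity.* Restrict locations to a bounded window. For integrals over finite sets, write $\int\phi(\zeta)\,\mathrm d\zeta=\sum_k\int\phi\,\mathrm d\sigma^k/k!$. We claim that
$$j(\xi)=\int(-1)^{|\zeta|}\varrho(\xi\cup\zeta)\,\mathrm d\zeta\ge0.$$
The series converges absolutely. It vanishes if $\varrho(\xi)=0$, so assume $\varrho(\xi)>0$.

For a nonempty finite set $M$ disjoint from $\xi$, let $\bar M$ be the union of $M$ and all components of $\xi$ adjacent to it. Call $M$ a *polymer* if $\bar M$ is connected. Two polymers $M,M'$ are compatible if $\bar M$ and $\bar M'$ are nonadjacent. On polymers, define
$$\nu(\mathrm dM)=(-1)^{|M|}\frac{\varrho(\bar M)}{\varrho(\bar M\setminus M)}\,\mathrm dM.$$
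Each $\zeta$ has a unique partition into compatible polymers, given by the components of $\xi\cup\zeta$ that meet $\zeta$. By multiplicativity, $j(\xi)/\varrho(\xi)$ is therefore the partition function of $\nu$.

Take $v(M)=|\bar M|$. By (4), $|\nu|(\mathrm dM)\le\eta_{v(M)}\,\mathrm dM$, so $e^v$ is integrable. If $\bar M'$ has $m$ points and is adjacent to a given point $p$, it lies within distance $mr$ of $p$. The finite subsets of that region have total measure at most $\exp|B(0,mr)|$. Hence
$$\int_{\bar M'\text{ adjacent to }p}e^{v(M')}|\nu|(\mathrm dM')\le\sum_{m\ge1}e^m\eta_m\exp|B(0,mr)|=1.$$
Summing over $p\in\bar M$ gives (3), and the claim follows.

*Step 3: the field.* For bounded measurable $\phi$, collecting terms with the same union $\xi\cup\zeta$ gives
$$\int j(\xi)\prod_{p\in\xi}\{1+\phi(p)\}\,\mathrm d\xi=\int\varrho(\xi)\prod_{p\in\xi}\phi(p)\,\mathrm d\xi.\tag{5}$$
Taking $\phi=0$ shows that $j$ is a probability density. By (5), these laws are consistent as the window grows. They define a $G$-invariant marked point process with correlation functions $\varrho$ relative to $\sigma$. Its balls are almost surely disjoint.

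Let $V(s)$ be the mark of the ball containing $s$, or zero if there is none. If $K$ and $L$ are separated, a point whose ball meets $K$ is not adjacent to a point whose ball meets $L$. The generating functional (5) factorizes over these two classes of points. Thus $V$ is $r$-dependent.

*Step 4: the tails.* Fix $a\neq0$ and let $R_i=\{(x,n):n/a_i\ge t,\ |x-s_i|<\delta_n\}$. For large $t$ these sets are disjoint, and each contains at most one point of the process. Therefore
$$\Pr(V\succeq ta)=\int_{R_1\times\cdots\times R_m}\varrho\,\mathrm d\sigma^m.\tag{6}$$
For large $t$, every $\xi$ in this domain has disjoint balls and belongs to $\mathcal N_t(a)$. Its $i$th and $k$th points are adjacent exactly when $|s_i-s_k|<r$.

Let $\kappa'<\kappa(a)$. Applying Lemma 2(i) to each component and using (A$_r$), we get $c(\xi)\ge t\kappa'$ for large $t$. So (6) is $O(e^{-t\kappa'})$.

Conversely, suppose $\kappa(a)<\infty$. For tight $\xi$, Lemma 2(ii), (A$_r$) and monotonicity give $c(\xi)\le t\kappa(a)+o(t)$. The tight part of the domain has measure at least $t^{-C}$, and the factors $\gamma_{|J|}$ do not depend on $t$. This proves (2). $\Box$

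## 3 Kernel processes

### 3.1 Model definition

A *noise* is a family of $\sigma$-fields $\mathcal W(D)$, indexed by Borel sets, with the following property. For disjoint $D_1,\dots,D_n$, the $\sigma$-fields $\mathcal W(D_j)$ are independent and generate $\mathcal W(\bigcup_jD_j)$. Gaussian white noise, Lévy bases, Fréchet noise and marked Poisson processes are examples.

A process $Z$ is a *kernel process of range $r$* if, for some noise, each $Z(s)$ is $\mathcal W\{B(s,r/2)\}$-measurable. Such a process is $r$-dependent. The class contains sum-, max- and min-convolutions with kernels supported in $B(0,r/2)$, and their pointwise combinations. It contains (1) whenever the radius is at most $r/2$ and is itself determined by noise in $B(s,r/2)$.

### 3.2 Tail properties

Kernel processes obey further inequalities. For a nonempty set $L$ of sites, put $L^r=\bigcup_{s\in L}B(s,r/2)$. With the convention $0\cdot\infty=0$, consider

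- **(F$_r$)** $\kappa(a)\ge\sum_L\alpha_L\kappa(a_L)$ whenever $\alpha_L\ge0$ and $\sum_L\alpha_L1_{L^r}\le1$ everywhere.

The sums run over nonempty sets of sites of $a$. For weights in $\{0,1\}$, the inequality follows from (K1) and (A$_r$). The new requirement is that it hold for fractional weights.

**Theorem 2.** *A function $\kappa$ is the tail order function of a kernel process of range $r$ if and only if it is admissible and satisfies* (A$_r$) *and* (F$_r$). *If no finite range is required, every admissible function is the tail order function of a mixing process.*

The sufficiency proof uses linear programming duality, as Friedgut and Kahn (1998) did to show that fractional covering bounds are sharp. Linear programs also govern joint exceedances of random products (Janßen and Drees, 2015).

**Proof:** *Necessity.* Finner's (1992) inequality concerns events $E_L$, each determined by a subfamily of finitely many independent variables. It states that $\Pr(\bigcap_LE_L)\le\prod_L\Pr(E_L)^{\alpha_L}$, provided that for each variable the weights of the events using it sum to at most one. Apply it to the events $E_u(a_L)$ and to the noise on the atoms of the partition generated by the balls $B(s_i,r/2)$. Taking logarithms gives (F$_r$).

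For sufficiency we also allow $r=\infty$, which will give the last assertion. In that case (A$_r$) is vacuous and (F$_r$) follows from monotonicity.

*Step 1: patterns.* A *pattern* is an integer-valued configuration $P$ with $N=\|P\|\ge N_0$ whose sites lie in $N^{-2}\mathbb Z^d$. Write $|P|$ for its number of sites, and set
$$\delta_P=1/N,\qquad\omega_P=N^{-1/(2d)},\qquad r_P=\min(r/2,\log N).$$
The *anchors* of a site $p$ of $P$ form the set
$$A_p=\omega_P\mathbb Z^d\cap B(p,r_P-\omega_P).$$
Choose $N_0\ge2$ so that these sets are always nonempty. Put $A_L=\bigcup_{p\in L}A_p$, and let $A_P$ be the set of all anchors. Let $\mu_P$ be a nonnegative measure on $A_P$ of least total mass subject to
$$\mu_P(A_L)\ge f(P_L)\quad\text{for every nonempty set }L\text{ of sites of }P.\tag{7}$$

Let $j$ be the least integer such that $|P|\le j$ and all sites of $P$ lie in $B(0,j)$. The number $M_{j,N}$ of patterns with given $j$ and $N$ is polynomially bounded in $N$ for fixed $j$. For $\varepsilon\in(0,1]$, put $\beta_P=\varepsilon/(4^jN^3M_{j,N}|A_P|)$. Then
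$$\sum_P2^{|P|}\,\|P\|\,|A_P|\,\beta_P\le\varepsilon,\qquad\text{and }\beta_P\ge N^{-C}\text{ for bounded }j.\tag{8}$$

*Step 2: the field.* A *token* is a triple $(P,y,g)$ with $y\in A_P$ and $g\in G$. It is located at $gy$. Let the tokens form a Poisson process with intensity $\beta_Pe^{-\mu_P(\{y\})}\,\mathrm dg$, where Haar measure is normalized so that $gy$ has Lebesgue measure. This is a $G$-invariant noise with on average at most $\varepsilon$ tokens per unit volume.

Let $\Delta_P(g,g')$ be the maximum of $|gx-g'x|$ over the sites and anchors $x$ of $P$. A location $s$ *matches* $(P,p)$ if there is $g\in G$ with $gp=s$ such that:

- **(M1)** for every $y\in A_p$ there is a token $(P,y,g')$ with $\Delta_P(g,g')<\delta_P$;
- **(M2)** every token located in $B(s,r_P)$ has the form $(P,y,g')$ with $\Delta_P(g,g')<\delta_P$.

When $G$ consists of translations, (M1) is a minimum of max-convolutions with indicator kernels, and (M2) is a min-convolution. In general the conditions on $g$ are open, so matching is measurable.

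The tokens in (M1) lie in $B(s,r_P)$. By (M2), $s$ can therefore match at most one pattern. If it matches both $(P,p)$ and $(P,p')$, the two group elements are within $2\delta_P$ of each other, so $|p-p'|<2\delta_P$.

Let $V(s)$ be the largest $P(p)$ over the matches of $s$, or zero if there is none. This field is $G$-invariant, and $V(s)$ is determined by the tokens in $B(s,r/2)$. For $r=\infty$, the process $V+Y$ is a translation-equivariant function of a marked Poisson process, and hence is mixing. It remains to prove (2). By independence and (A$_r$), we may assume that the sites of $a$ are connected.

*Step 3: upper bound.* Suppose $V\succeq ta$ with $t$ large. Each $s_i$ matches some $(P_i,p_i)$ through some $g_i$, with $P_i(p_i)/a_i\ge t$. All the $\omega_{P_i}$ and $\delta_{P_i}$ are thus uniformly small.

If $|s_i-s_k|<r$, a fixed ball about their midpoint lies in both $B(s_i,r_{P_i}-\omega_{P_i})$ and $B(s_k,r_{P_k})$. It contains one of the tokens required by (M1) at $s_i$. Then (M2) at $s_k$ gives $P_i=P_k$ and $\Delta_{P_i}(g_i,g_k)<2\delta_{P_i}$.

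By connectedness, all sites use one pattern $P$, and $|g_1p_i-s_i|<2m\delta_P$. So the $p_i$ are distinct. With $L=\{p_1,\dots,p_m\}$, the image of $P_L$ under $g_1$ belongs to $\mathcal N_t(a)$. For any fixed $\kappa'<\kappa(a)$, Lemma 2(i) now gives $f(P_L)\ge t\kappa'$.

Moreover, $S=\bigcup_iB(s_i,r_P)$ contains a token of type $(P,y)$ for every $y\in A_L$. For large $t$ we have $|S|\le\|P\|$, and $\|P\|\beta_P\le1$ by (8). For a given pair $(P,L)$ with $f(P_L)\ge t\kappa'$, these tokens are present with probability at most
$$\prod_{y\in A_L}\|P\|\beta_Pe^{-\mu_P(\{y\})}\le\|P\|\beta_P\,e^{-t\kappa'},$$
by (7). Summing over $(P,L)$ and using (8) yields $\Pr(V\succeq ta)\le e^{-t\kappa'}$.

*Step 4: lower bound.* Suppose $\kappa(a)<\infty$. Let $P$ have heights $\operatorname{sgn}(a_i)\lceil t|a_i|\rceil$ at points $p_i\in N^{-2}\mathbb Z^d$ nearest to the $s_i$, where $N=\lceil t\|a\|\rceil$. We identify corresponding sets of sites of $P$ and $a$. Duality in (7) gives
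$$\mu_P(A_P)=\max\Big\{\sum_L\alpha_Lf(P_L):\ \alpha\ge0,\ \sum_L\alpha_L1_{A_L}\le1\Big\}.$$
If some of the open balls $B(s_i,r/2)$ have a common point, the corresponding sets $A_{p_i}$ have a common anchor for large $t$. Every feasible $\alpha$ is therefore allowed in (F$_r$), and has entries at most one. By Lemma 2(ii),
$$\mu_P(A_P)\le t\kappa(a)+o(t).$$

Consider the event that, for each $y\in A_P$, there is exactly one token $(P,y,g)$ with $\Delta_P(g,\mathrm{id})<\delta_P/2$, and that $S$ contains no other token. On this event $s_i$ matches $(P,p_i)$ through the translation by $s_i-p_i$. It has no other match, since the $p_i$ are more than $2\delta_P$ apart. Hence $V\succeq ta$.

The set of permitted $g$ has Haar measure at least $N^{-C}$. By (8), the event has probability at least
$$e^{-|S|}\,N^{-C|A_P|}\,e^{-\mu_P(A_P)}.$$
Here $|S|=O(\log^dN)$ and $|A_P|=O(N^{1/2}\log^dN)$. The first two factors are thus $e^{-o(t)}$, which proves (2). $\Box$

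### 3.3 The role of the dimension

We can now decide whether any tail orders are lost by insisting on a kernel construction.

**Theorem 3.** *(i) If $d=1$, every tail order function of an $r$-dependent process is that of a kernel process of range $r$.*

*(ii) If $d\ge2$, there is an isotropic $1$-dependent process with tail order function $\kappa$, satisfying $\kappa(1_K)\le|K|$ for all finite $K$, such that no kernel process of finite range has a tail order function $\tilde\kappa$ with $C^{-1}\kappa\le\tilde\kappa\le C\kappa$ for a constant $C$ independent of the configuration.*

**Proof:** (i) We verify (F$_r$), and may assume $\kappa(a)<\infty$. By (A$_r$), each $L$ can be replaced by its components. Every $L^r$ is then an interval. The constraints on $\alpha$ reduce to finitely many, and their matrix has consecutive ones in each column. Such a matrix is totally unimodular, so $\sum_L\alpha_L\kappa(a_L)$ is maximized by weights in $\{0,1\}$. The selected sets are mutually separated, and the sum is at most $\kappa(a)$ by (A$_r$) and (K1). Theorem 2 now applies.

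(ii) Take $r=1$. For a finite set $K$, define
$$k(K)=\max\sum_j\min\{|L_j|,\,2^{\operatorname{diam}L_j}\},$$
where the maximum is over families of nonempty, connected, mutually separated subsets of $K$. Put
$$\kappa(a)=\int_0^\infty k(\{s:|a(s)|>z\})\,\mathrm dz.$$
Then $\kappa(1_K)=k(K)\le|K|$, and (K1), (A$_1$) and isotropy are clear. For fixed $m$, $\kappa$ is obtained from continuous functions and the indicators of $\{|s_i-s_l|<1\}$ by finitely many continuous operations. So (K2) holds, and Theorem 1 provides the process.

Fix $n$. In a planar disk of diameter one centered at the origin, choose $n$ distinct pairs $\pm v_j$ of boundary points, which we call *ends*. Join $v_j$ to $-v_j$ by a path $\Gamma_j$ made of two segments meeting at a generic interior point. No point then lies on three paths. Let $\Gamma=\bigcup_j\Gamma_j$.

Choose $\eta>0$ so that the balls $B(v,3\eta)$ about the ends are disjoint and each meets $\Gamma$ in a single segment. By compactness, there is $\theta>0$ such that any two points of $\Gamma$ at distance greater than $1-\theta$ lie in $B(v,\eta)$ and $B(-v,\eta)$ for some end $v$.

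For $D\ge1/\eta$, let $K_j\subset D\Gamma_j$ be a finite connected set that contains both endpoints and at least $2^D$ points. Put $K=\bigcup_jK_j$. Clearly $k(K_j)\ge2^D$. Call a connected subset of $K$ *long* if its diameter exceeds $(1-\theta)D$. We claim that two long sets $L,L'$ cannot be separated.

Suppose first that both meet $B(Dv,2\eta D)$ for some end $v$. Each leaves $B(Dv,3\eta D)$ by steps shorter than one. Each therefore has a point whose distance from $Dv$ differs from $5\eta D/2$ by less than $1/2$. These two points lie on one segment, so they are less than one apart.

Otherwise, $L$ and $L'$ join different pairs of ends. In each set take a polygonal path with steps shorter than one between the two balls of radius $\eta D$, and prolong it by segments to the scaled ends. The ends interlace on the boundary of the disk, so the two paths meet at a point $x$. This point cannot lie on a prolongation, for then both sets would meet the corresponding ball of radius $2\eta D$. So $x$ lies on a step of each path, at distance less than $1/2$ from each set. This proves the claim.

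A separated family in a disk of diameter $D$ has at most $(D+1)^2$ members, and at most one of them is long. Hence, for large $D$,
$$k(K)\le2^D+(D+1)^22^{(1-\theta)D}\le2^{D+1}.$$
Now suppose that $\tilde\kappa$ is as in the statement, for a kernel process of range $\tilde r$. For large $D$, no ball of radius $\tilde r/2$ meets three of the $K_j$. Applying (F$_{\tilde r}$) with weights $1/2$ gives
$$C\,2^{D+1}\ge\tilde\kappa(1_K)\ge\tfrac12\sum_{j=1}^n\tilde\kappa(1_{K_j})\ge\frac{n2^D}{2C}.$$
This is impossible when $n>4C^2$. $\Box$

## 4 Dependence in both tails

### 4.1 Model extension

For a nonzero configuration $w\ge0$, the upper tail-dependence function is
$$\Lambda_U(w)=\lim_{u\downarrow0}u^{-1}\Pr\{U(s_i)>1-uw_i\text{ for all }i\}.$$
The function $\Lambda_L$ is defined in the same way from $1-U$. Thus $\lambda_U(h)=\Lambda_U(1_{\{0,h\}})$.

We call a function $\Lambda$ *regular* if it is of one of two kinds. Either it is the upper tail-dependence function of a $G$-invariant, stochastically continuous max-stable process, or it is *trivial*, meaning that it equals $w_1$ at one site and zero at two or more sites. The upper tail of the disk model of Krupskii and Huser (2023) is of the first kind, and its lower tail is of the second.

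We call $\kappa$ *subadditive* if $\kappa(a+b)\le\kappa(a)+\kappa(b)$ whenever $a$ and $b$ have disjoint supports.

**Theorem 4.** *Let $\kappa$ be admissible and satisfy* (A$_r$), *and let $\Lambda_U,\Lambda_L$ be regular. There is a finite-range process with tail order function $\kappa$ and tail-dependence functions $\Lambda_U,\Lambda_L$ if and only if, for all nonempty finite $K$,*
$$\Lambda_U(1_K)>0\ \Rightarrow\ \kappa(1_K)=1,\qquad\Lambda_L(1_K)>0\ \Rightarrow\ \kappa(-1_K)=1.\tag{9}$$
*The process can be taken $8r$-dependent, and $r$-dependent if $\kappa$ is subadditive. If* (F$_r$) *also holds, it can be taken to be a kernel process, of range $8r$ or $r$ respectively.*

The construction is a two-sided version of the max-mixtures of Wadsworth and Tawn (2012) and Krupskii and Huser (2023), combined with Matérn hard-core thinning.

**Proof:** Necessity follows from the definitions. Assume (9).

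*Step 1: storm profiles.* Let $\Lambda$ be either of the two functions, and suppose first that it is max-stable. By de Haan (1984), $\Lambda(w)=\mathrm E\min_iw_iX(s_i)$ for a measurable $X\ge0$ with unit mean. By (9) and (A$_r$), $X(s)X(s')=0$ almost surely whenever $|s-s'|\ge r$. By Fubini's theorem, the essential support of $X$ has diameter at most $r$. So $X$ is almost surely integrable.

A stationary, stochastically continuous max-stable process with integrable spectral functions is a mixed moving maximum (Dombry and Kabluchko, 2017, Theorem 3 and the comment following it). Thus
$$\Lambda(w)=\mathrm E\int\min_iw_iH(s_i-x)\,\mathrm dx$$
for a random function $H\ge0$ with $\mathrm E\int H=1$. By the same argument, its essential support has diameter at most $r$. After recentering $H$ at the circumcenter of this support and changing it on a null set, we may assume that it vanishes outside $B(0,r)$.

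If (F$_r$) holds, we may use $B(0,r/2)$ instead. Indeed, suppose that a set $K$ of $m$ sites lies in no open ball of radius $r/2$. Weights $1/(m-1)$ on singletons give $\kappa(\pm1_K)>1$, so $\Lambda(1_K)=0$. By Fubini's theorem, almost surely every $d+1$ points of the essential support lie in a closed ball of radius $r/2$. By Helly's theorem, so does the whole support.

In the isotropic case, compose $H$ with a uniform orthogonal map, which leaves $\Lambda$ unchanged. Put $T=QH$, where $Q$ is independent of $H$ and $\Pr(Q>z)=1/z$ for $z\ge1$.

If $\Lambda$ is trivial, let $Q$ instead have density proportional to $q^{-2}\log q$ on $(e,\infty)$. Let $T$ equal $Q$ on the ball of radius $(r/2)(\log Q)^{-1/d}$ about the origin, and zero elsewhere.

In both cases there is $c_0>0$ such that
$$z\int\Pr\{\min_iw_iT(s_i-x)\ge z\}\,\mathrm dx\to c_0\Lambda(w),\qquad z\to\infty,\tag{10}$$
and the left side is eventually zero if $\Lambda(w)=0$. This follows by monotone convergence in the first case and by direct calculation in the second. Denote the two profiles by $T_U$ and $T_L$.

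*Step 2: the process.* Take a Poisson process of centers $x$ with intensity $\varepsilon$. Independently attach to each center a *storm*, equal to $\log^+T_U(\cdot-x)$ or $-\log^+T_L(\cdot-x)$ with equal probabilities.

For $b\ne0$, (10) shows that the expected number of storms that are $\succeq tb$ is $O(e^{-t\|b\|})$. It is eventually zero unless $b$ has constant sign and the relevant $\Lambda$ is positive on its support. In that case $\kappa(b)=\|b\|$, by (9) and (K1). So the expected number is always
$$O(e^{-t\kappa(b)}).\tag{11}$$

Let $V$ be an independent process from Theorem 1, or from Theorem 2 if (F$_r$) holds. Transform its margins so that $\Pr\{\pm V(s)>t\}=\frac12e^{-t-\sqrt t}$ for $t\ge0$. By Lemma 1, it satisfies (2).

If $\kappa$ is subadditive, let $Z(s)$ be the value of largest modulus among $V(s)$ and the storms at $s$. Almost surely no storm is nonzero on both of two given separated sets, so $Z$ is $r$-dependent. Under (F$_r$), it is a kernel process of range $r$.

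Otherwise, make two changes before taking the value of largest modulus. Discard every storm whose center is at distance less than $3r$ from another center. Replace $V(s)$ by $\tanh V(s)$ if $B(s,2r)$ contains a center. Now $Z(s)$ depends only on $V(s)$ and the storms centered in $B(s,4r)$, so the range is $8r$. In both cases $Z$ is invariant and has continuous margins.

*Step 3: tail orders.* With fixed positive probability, no center is within $2r$ of the sites of $a$, and then $Z=V$ there. This gives the lower bound in (2).

Conversely, suppose $Z\succeq ta$ with $t$ large. The sites split into $K_0,K_1,\dots,K_n$, where $Z=V$ on $K_0$ and distinct storms supply the values on $K_1,\dots,K_n$. By (11) and the factorial moment formula for Poisson processes, a given splitting has probability at most
$$\exp\Big\{-t\sum_{j=0}^n\kappa(a_{K_j})+o(t)\Big\}.$$
In the subadditive case, the sum is at least $\kappa(a)$. In the other case, only splittings into mutually separated sets can occur, and the sum equals $\kappa(a)$. This proves (2), and Lemma 1 applies.

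*Step 4: tail dependence.* Fix $w$ and consider the event that $Z(s_i)\ge\log(z/w_i)$ for all $i$. The probability that $|V|$ reaches $\log(z/\|w\|)$ at one of the sites is $o(1/z)$. The expected number of pairs of storms that both reach this modulus at some site is $O(z^{-2})$.

Up to $o(1/z)$, the probability of the event is therefore the expected number of retained positive storms that exceed all the thresholds. Retention has a fixed positive probability, independently of the profile. By (10), there is $c_1>0$ with
$$z\Pr\{Z(s_i)\ge\log(z/w_i)\text{ for all }i\}\to c_1\Lambda_U(w).$$
The one-site case shows that the marginal $(1-u)$-quantile is $\log(c_1/u)+o(1)$. Since $\Lambda_U$ is homogeneous and increasing, it is the upper tail-dependence function of $Z$. The lower tail is treated in the same way. $\Box$

The bulk of the distribution can be chosen separately. In the finite-range constructions, $Y$ may be any process with uniform margins in the required class with range $r$. Each later modification changes the value at a site with probability $O(\varepsilon)$, apart from marginal transformations. Thus $\mathrm E|U(s)-Y(s)|=O(\varepsilon)$, and Spearman's correlation is within $O(\varepsilon)$ of that of $Y$, uniformly in the lag.

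### 4.2 The bivariate special case

For the four functions that are usually reported in applications, Theorem 4 takes a simple form.

**Corollary 1.** *Let $\Lambda_U,\Lambda_L$ be regular, with $\lambda_U(h)=\lambda_L(h)=0$ for $|h|\ge r$. Let $\kappa_U,\kappa_L:\mathbb R^d\setminus\{0\}\to[1,2]$ be pointwise limits of continuous functions, even in $h$, and radial in the isotropic case. Suppose that each equals one where the corresponding $\lambda$ is positive, and equals two for $|h|\ge r$. Then some $r$-dependent process has these tail-dependence functions and these tail orders.*

**Proof:** For a positive configuration $b$ with support $K$, define a cost $\beta(b)$ as follows. It is $\|b\|$ if $\Lambda_U(1_K)>0$, it is $\kappa_U(h)\|b\|$ if $K=\{s,s+h\}$, and it is infinite otherwise. The first two rules agree when both apply. Use $\Lambda_L,\kappa_L$ in the same way for negative $b$, and give infinite cost to mixed signs.

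Let $\kappa(a)$ be the minimum of $\sum_j\beta(a_{K_j})$ over partitions of the sites. It is subadditive, satisfies (K1) and (9), and has the prescribed values on pairs. Condition (K2) holds because $\Lambda_U(1_K)$ and $\Lambda_L(1_K)$ are continuous in the distinct sites. A block of finite cost that meets two separated sets is a pair of cost $2\|b\|$, and splitting it does not increase the cost. Hence (A$_r$) holds, and Theorem 4 applies. $\Box$

When the range is fixed, tail orders above two are restricted by tail dependence at short distances.

**Proposition 2.** *Let $Z$ be $r$-dependent, let $v$ be a unit vector, and let $0<x<r$. If $\lambda_U(xv)>1/2$, then $\kappa_U\{(r-x)v\}\le2$ whenever this tail order exists.*

**Proof:** Write $E_y=\{U(yv)>1-u\}$. By inclusion–exclusion within $E_{-x}\cap E_r$,
$$\Pr(E_0\cap E_{r-x})\ge\Pr(E_{-x}\cap E_0\cap E_r)+\Pr(E_{-x}\cap E_{r-x}\cap E_r)-\Pr(E_{-x}\cap E_r).$$
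Each term factorizes by $r$-dependence. The right side is therefore $\{2\lambda_U(xv)-1+o(1)\}u^2$. $\Box$

Consequently, the range cannot always be preserved in Theorem 4. Take a process from Corollary 1 with range $r/2$ and continuous $\lambda_U$. Change its $\kappa$ to infinity on every configuration having two sites at a distance in $(r/2,r)$. The new function is admissible and satisfies (A$_r$) and (9). By Proposition 2, no $r$-dependent process realizes it together with $\Lambda_U$.

## Conclusion

We have characterized the logarithmic tail orders of stationary processes, of $r$-dependent processes and of kernel processes, and have shown how to combine them with regular tail-dependence functions in both tails. At the level of tail orders, the combination of max- and min-convolutions suggested by Krupskii and Huser (2023) is as flexible as any kernel model with the same range. In the plane, however, kernel models do not exhaust the possibilities.

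The constructions control tail orders only up to factors $u^{o(1)}$, and we have not shown that these factors can be made slowly varying. They are designed for generality, and we have not studied inference for them. It also remains to find the smallest possible range in Theorem 4 when $\kappa$ is not subadditive. By Proposition 2, it can exceed $r$.

## Appendix

We prove Lemma 2. Fix the number of sites and the signs of the heights. Write $\kappa(\mathbf s,a)$, where $\mathbf s$ is the vector of sites and $a$ is the vector of heights, which ranges over an open orthant.

By (K2), there are continuous functions $\phi_k\to\kappa$, which we may truncate to $[0,k]$. We make them translation invariant by evaluating them at the centered sites. In the isotropic case, we also average $\phi_k/(1+\phi_k)$ over the orthogonal group and transform back. Bounded convergence preserves the limit.

Next we make the approximants monotone and homogeneous. Put $\theta(a,b)=\min_ia_i/b_i$. Then
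$$\kappa(\mathbf s,a)\ge\theta(a,b)\kappa(\mathbf s,b),\qquad\theta(a,c)\ge\theta(a,b)\theta(b,c).$$
Let $q_1,q_2,\dots$ be dense in the orthant, and define
$$\Psi_k(\mathbf s,a)=\max_{j\le k}\ \min_{i\le j}\ \frac{\theta(a,q_j)}{\theta(q_i,q_j)}\,\phi_k(\mathbf s,q_i).$$
This function is finite, continuous and invariant. It is also homogeneous and monotone in $a$.

As $k\to\infty$, the $j$th term of the maximum tends to $\theta(a,q_j)\kappa(\mathbf s,q_j)$. This limit lies between $\theta(a,q_j)\theta(q_j,a)\kappa(\mathbf s,a)$ and $\kappa(\mathbf s,a)$. Taking $q_j$ close to $a$ gives $\liminf\Psi_k\ge\kappa$.

For fixed $i$, all terms with $j\ge i$ are at most $\phi_k(\mathbf s,q_i)/\theta(q_i,a)$. The limit of this bound is at most $\kappa(\mathbf s,a)/\{\theta(a,q_i)\theta(q_i,a)\}$. The finitely many terms with $j<i$ have limits at most $\kappa(\mathbf s,a)$. Taking $q_i$ close to $a$ gives $\limsup\Psi_k\le\kappa$. Thus $\Psi_k\to\kappa$ pointwise. Averaging over orderings of the sites makes $\Psi_k$ a function of configurations with the same properties.

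The nonzero configurations with labeled sites form a countable disjoint union of open subsets of Euclidean spaces. Choose increasing compact sets $D_k$ whose interiors cover this space. By uniform continuity, there is a nondecreasing step function $k(\tau)\to\infty$ with the following property for large $\tau$: the values of $\Psi_{k(\tau)}$ at points of $D_{k(\tau)}$ at distance at most $\tau^{-1/2}$ differ by at most $1/k(\tau)$. Set
$$f(b)=\Psi_{k\{\tau(b)\}}(b).$$

Let $b\in\mathcal N_t(a)$ have sites $\mathbf x$, and put $k=k\{\tau(b)\}$. We have $\tau(b)\ge t\tau(a)$ and $|\mathbf x-\mathbf s|=O\{1/\tau(b)\}$. Hence $\Psi_k(\mathbf x,a)\to\kappa(\mathbf s,a)$ as $t\to\infty$, uniformly in $b$. Monotonicity and homogeneity give $f(b)\ge t\Psi_k(\mathbf x,a)$, which proves (i). For tight $b$ they also give $f(b)\le\{t+1/\tau(a)\}\Psi_k(\mathbf x,a)$, which proves (ii). $\Box$

## References

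Burton, R. M., Goulet, M. and Meester, R. (1993). On 1-dependent processes and $k$-block factors. *Ann. Probab.* 21, 2157–2168.

Crum, M. M. (1956). On positive-definite functions. *Proc. London Math. Soc.* 6, 548–560.

de Haan, L. (1984). A spectral representation for max-stable processes. *Ann. Probab.* 12, 1194–1204.

Dombry, C. and Kabluchko, Z. (2017). Ergodic decompositions of stationary max-stable processes in terms of their spectral functions. *Stochastic Process. Appl.* 127; arXiv:1601.00792.

Fiebig, U.-R., Strokorb, K. and Schlather, M. (2017). The realization problem for tail correlation functions. *Extremes* 20, 121–168.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1893–1901.

Friedgut, E. and Kahn, J. (1998). On the number of copies of one hypergraph in another. *Israel J. Math.* 105, 251–256.

Hofer-Temmel, C. (2017). Shearer's point process, the hard-sphere model, and a continuum Lovász local lemma. *Adv. Appl. Probab.* 49, 1–23.

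Holroyd, A. E. and Liggett, T. M. (2016). Finitely dependent coloring. *Forum Math. Pi* 4, e9.

Hua, L. and Joe, H. (2011). Tail order and intermediate tail dependence of multivariate copulas. *J. Multivariate Anal.* 102, 1454–1471.

Hummel, C. (2009). Shaping tail dependencies by nesting box copulas. arXiv:0906.4853.

Huser, R., Opitz, T. and Wadsworth, J. (2024). Modeling of spatial extremes in environmental data science: Time to move away from max-stable processes. arXiv:2401.17430.

Janßen, A. and Drees, H. (2015). Joint exceedances of random products. arXiv:1505.03325.

Krupskii, P. and Huser, R. (2022). Modeling spatial tail dependence with Cauchy convolution processes. *Electron. J. Stat.* 16; arXiv:2102.07094.

Krupskii, P. and Huser, R. (2023). Max-convolution processes with random shape indicator kernels. arXiv:2310.10588.

Kuna, T., Lebowitz, J. L. and Speer, E. R. (2007). Realizability of point processes. *J. Stat. Phys.* 129, 417–439.

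Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. *Biometrika* 83, 169–187.

Milek, J. (2026). A geometric witness framework for signed multivariate tail-dependence compatibility: asymptotic structure and finite-threshold synthesis. arXiv:2604.23983.

Opitz, T. (2017). Spatial random field models based on Lévy indicator convolutions. arXiv:1710.06826.

Pelekis, C., Ramon, J. and Wang, Y. (2015). Hölder-type inequalities and their applications to concentration and correlation bounds. arXiv:1511.07204.

Scott, A. D. and Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* 118, 1151–1261.

Shearer, J. B. (1985). On a problem of Spencer. *Combinatorica* 5, 241–245.

Shi, M., Zhang, L., Risser, M. D. and Shaby, B. A. (2024). Spatial scale-aware tail dependence modeling for high-dimensional spatial extremes. arXiv:2412.07957.

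Ueltschi, D. (2004). Cluster expansions and correlation functions. *Mosc. Math. J.* 4, 511–522.

Wadsworth, J. L. and Tawn, J. A. (2012). Dependence modelling for spatial extremes. *Biometrika* 99, 253–272.

Wadsworth, J. L. and Tawn, J. A. (2013). A new representation for multivariate tail probabilities. *Bernoulli* 19, 2689–2714.
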